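# Distributed Skip Lists under Linear Oblivious Churn with $O(\log n/\log\log n)$-Round Updates and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ordered data structures in synchronous peer-to-peer networks of $n$ peers whose arrivals and departures are fixed by an oblivious adversary. Augustine, Cruciani and Gillani maintain a skip list while $O(n/\log n)$ peers are replaced per round, with updates and queries taking $O(\log n)$ rounds. They conjecture that a logarithmic maintenance time is necessary.

We improve both the churn rate and the time. For every fixed $\rho<1/10$, we maintain a skip list or a skip graph for polynomially many rounds, with high probability, while **$\rho n$ peers are replaced in every round**. Updates and queries take **$O(\log n/\log\log n)$ rounds**, which refutes the conjecture. All peers may ask membership, predecessor, successor or rank queries at once, and each answer is exact for the round in which the query was issued. Each peer communicates $\mathrm{polylog}(n)$ bits per round. The total work, including the upkeep of the overlay, is proportional to the churn plus the number of queries, up to polylogarithmic factors.

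The protocol reads the bits of the keys. As in earlier work on overlays, it needs either that newcomers attach to peers that are at least two rounds old, or that a message can be answered within its round. We also prove matching $\Omega(\log n/\log\log n)$ lower bounds for simultaneous queries and, when IDs cannot be forged and the churn rate is at least $n/\mathrm{polylog}(n)$, for a single insertion.

## 1 Introduction

A peer-to-peer (P2P) network keeps its data on machines that come and go without notice. This turnover, called *churn*, is particularly harmful to ordered structures such as skip lists [9] and skip graphs [10]. Every arrival has to be placed at a specific position, and the peers that are placing it may leave before they finish.

Augustine, Cruciani and Gillani [1] gave the first skip list with guarantees under heavy, continuous, adversarial churn. Their protocol repairs the structure in cycles of $O(\log n)$ rounds and tolerates $O(n/\log n)$ replacements per round. The two bounds are tied together in their framework, where a cycle of $T$ rounds yields a churn rate of $O(n/T)$. The underlying Spartan overlay [2] tolerates $\varepsilon n$ replacements per $\Theta(\log\log n)$ rounds, and it supports a hash table with logarithmic lookup time.

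In this paper we show that the churn rate need not depend on the repair time. Our structure survives even if the whole population changes within a constant number of rounds, and hence many times during a single query. We also reduce the repair time itself to $O(\log n/\log\log n)$.

### 1.1 Model: Dynamic Networks with Churn

We use the model of [1]. Time is divided into synchronous rounds, and $V_t$ is the set of peers present in round $t$, with $|V_t|=n$. Each peer is present for one interval of rounds. It has a unique ID of $w=O(\log n)$ bits, which is also its key. The peers initially form a path, and there is no churn during a *bootstrap phase* of $\beta\log n$ rounds, for a sufficiently large constant $\beta$.

After that, each round starts with the replacement of at most $\rho n$ peers. Each newcomer is attached by an edge to a *host*, and the newcomers of one round have distinct hosts. The peers then notice which of their edges have disappeared, compute, and send messages. Messages arrive at the end of the round, and those addressed to absent peers are lost.

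A peer can write to any peer whose ID it knows. It may send and receive $\mathrm{polylog}(n)$ messages of $\mathrm{polylog}(n)$ bits per round. An edge is opened by an invitation and an acceptance, and is closed by a message. The adversary is *oblivious*: it fixes all arrivals, departures, hosts and queries independently of the random choices of the protocol.

**Joining convention.** In [1] a host is only required to be pre-existing. This has to be made precise. If hosts may be one round old and a message cannot be answered within its round, then an oblivious adversary can disconnect any overlay [3, Lemma 4]. Two conventions are in use, and either suffices for us.

- **(J1)** The hosts of round $t$ belong to $V_{t-2}\cap V_t$, as in [3].
- **(J2)** The hosts of round $t$ belong to $V_{t-1}\cap V_t$, and a message may be answered in the same round. This is the convention of Spartan [2], on which [1] is built.

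We present the protocol under (J1) and indicate the one change needed for (J2).

### 1.2 Problem Statement

Give each key $x$ an independent random bit string $m(x)$, its *membership vector*. For a bit string $\lambda$, *list $\lambda$* is the sorted doubly linked list of the keys whose vectors begin with $\lambda$. Its *level* is $|\lambda|$. A skip graph consists of all these lists, and a skip list consists of the lists $1^\ell$, $\ell\ge0$. The *tower* of $x$ is the collection of its predecessor and successor pointers.

We store each tower at a small group of peers, so that every pointer can be followed in $O(1)$ rounds even after the owners of the keys have left. The structure has *update time* $U$ if, in every round $t$ after the bootstrap, the towers form exactly the skip list (or skip graph) of $V_\tau$ for some $\tau\in[t-U,t]$.

Every peer may issue one query in every round after the bootstrap. A query names a value $x\in\{0,1\}^w$ and asks for its membership, predecessor, successor or rank. It is answered *exactly in time $Q$* if, when issued in round $r$, its source receives the correct answer for the set $V_r$ by round $r+Q$, provided the source is still present. This implies the guarantee of [1], which constrains a membership answer only if the status of $x$ is constant during $[r,r+Q]$.

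Let $W(t,t')$ be the number of messages sent and edges formed in rounds $t,\dots,t'$. Let $C(t,t')$ be the number of arrivals and departures in these rounds, and $q(t,t')$ the number of queries.

**Definition 1 (after [1]).** A protocol is *resource competitive with delay $\alpha$* if every interval $[t,t']$ after the bootstrap satisfies
$$W(t,t')\le \mathrm{polylog}(n)\cdot\big(C(t-\alpha,t')+q(t-\alpha,t')\big).$$

Without queries, this is the definition of [1], where $\alpha=O(\log n)$. The term $q$ appears because we count all messages, including those that serve queries.

### 1.3 Our Contributions

#### 1.3.1 Main Result

**Theorem 2 (Main Theorem).** *Fix $\rho<1/10$ and $d\ge1$. Consider the model of Section 1.1, with an oblivious adversary that replaces up to $\rho n$ peers per round under (J1) or (J2). There is a protocol that, with probability $1-n^{-\Omega(\log n)}$, has all of the following properties for $n^d$ rounds.*

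1. *It builds a skip list during the $O(\log n)$ rounds of the bootstrap phase.*
2. *It maintains the skip list with update time $O(\log n/\log\log n)$.*
3. *It answers all membership, predecessor, successor and rank queries exactly in time $O(\log n/\log\log n)$, even if every peer issues one in every round.*
4. *Each peer stores $\mathrm{polylog}(n)$ bits, and sends and receives $\mathrm{polylog}(n)$ bits per round.*
5. *The entire protocol, overlay included, is resource competitive with delay $O(\log n/\log\log n)$.*

*The same holds for skip graphs.*

| | Main theorem of [1] | Theorem 2 |
|---|---|---|
| Churn per round | $O(n/\log n)$ | $\rho n$ |
| Update time, query time, delay $\alpha$ | $O(\log n)$ | $O(\log n/\log\log n)$ |
| Queries | membership | membership, predecessor, successor, rank |
| Answers | correct if the key's status is stable | exact for the round of issue |

The algorithms of [1] only compare keys, whereas ours read their bits. We have not tried to minimize the exponents of the polylogarithmic factors.

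A linear churn rate is optimal up to its constant. The time bounds are optimal in the following two senses.

**Theorem 3.** *The following hold in the model of Section 1.1, with at least $n^2$ possible IDs, even if peers have unbounded memory and shared randomness.*

*(a) Suppose that all peers may issue a membership query in the same round. Suppose that, with probability at least $2/3$, all these queries are answered within $Q$ rounds, and correctly whenever the status of the key is constant from $U$ rounds before the query to $Q$ rounds after it. Then $U+Q=\Omega(\log n/\log\log n)$, even if only one peer is ever replaced.*

*(b) Suppose that IDs cannot be forged: a peer can address, point to or pass on an ID only if that ID is its own or was given to it. Let the permitted churn rate be at least $n/\mathrm{polylog}(n)$. Suppose that, whenever a peer arrives and there is no churn in later rounds, with probability at least $1/2$ some peer holds both its ID and that of its predecessor within $U$ rounds. Then $U=\Omega(\log n/\log\log n)$.*

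Our protocol forges no IDs. In particular, it never uses a queried value as an address.

#### 1.3.2 High-level Overview and Technical Contributions

**Committees without sampling.** As in earlier work, small *committees* of peers play the vertices of a fixed graph. The usual way to keep committees populated is to send peers to uniformly sampled committees. Under linear churn, a sampled peer may be gone before the sample arrives.

We use a local rule instead. The fixed graph is a de Bruijn graph, and after an arrival *both the newcomer and its host* take one random step in it. The adversary's choice of hosts defines a family tree, on which the addresses perform a branching random walk. Because hosts also move, the tree has bounded degree. Because the de Bruijn graph has larger degree, relatives disperse faster than they multiply. This keeps every committee small and alive, and nothing moves when there is no churn.

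**A reliable virtual network.** Peers move only between adjacent committees, so a committee can identify its next members and hand over its state in five rounds. We obtain a network of processors that never fail and can run computations of any polynomial length.

**Updates without sorting.** On this network we keep a hashed trie that records, for each prefix, the number of keys below it and the smallest and largest of them. Repairing the trie level by level would be too slow. We repair all levels, for an arbitrary batch of insertions and deletions, with three parallel accesses. A fourth access answers the queries and finds the new skip list pointers. Each access takes time proportional to the diameter of the de Bruijn graph, which is $O(\log n/\log\log n)$.

## 2 Solution Architecture

Logarithms are binary and $n$ is sufficiently large. Let $b$ be the least power of two that is at least $\max\{64,\log n\}$. Let $h$ be the largest integer with $b^h\le n/\log^3 n$. Put
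$$N=b^h,\qquad k=\lceil\log^2 n\rceil,\qquad M=2(n/N+2kh),\qquad \delta=1-10\rho .$$
Then $h=\Theta(\log n/\log\log n)$ and $\log^3n\le n/N<b\log^3 n$, so $M$ is polylogarithmic. The churn bound is used only through the inequality
$$|V_t\cap V_{t+10}|\ge\delta n. \tag{1}$$

We call a probability *negligible* if it is $n^{-\Omega(\log n)}$. A union of polynomially many negligible events is negligible. All statements below refer to the first $n^d$ rounds.

A *digit* is an element of $[b]=\{0,\dots,b-1\}$, and an *address* is a word $a\in[b]^h$. For a digit $i$, write $a\circ i=(a_2,\dots,a_h,i)$. The de Bruijn graph joins $a$ to each $a\circ i$. The *route* from $a$ to $c$ has $h$ hops, and its position after $i$ hops is $(a_{i+1},\dots,a_h,c_1,\dots,c_i)$.

Membership vectors are cut to $k$ bits. This changes no pointer unless two vectors coincide, which has negligible probability. The vector of a newcomer is drawn by its host and accompanies its ID from then on.

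### 2.1 Addresses and committees

Let $t_0=O(\log n)$ be the round by which the setup of Appendix B is complete, and put $t_e=t_0+5e$ for $e\ge-1$. *Epoch $e$* consists of the rounds $t_e,\dots,t_{e+1}-1$. A peer of $V_{t_e}$ is *active in epoch $e$* if it arrived or was a host in one of the rounds $t_{e-1}+1,\dots,t_e$.

The address $A_e(v)$ of peer $v$ in epoch $e\ge0$ is defined by three rules.

- **Start.** The initial peers have independent uniform addresses $A_0(v)$.
- **Inherit.** If $v$ arrives after round $t_{e-1}$ with host $u$, then $A_e(v)=A_e(u)$.
- **Move.** Let $v\in V_{t_e}$. If $v$ is active in epoch $e$, then $A_{e+1}(v)=A_e(v)\circ i$ for a fresh uniform digit $i$. Otherwise $A_{e+1}(v)=A_e(v)$.

The *roster* of address $a$ in epoch $e$, and its *population* in a round $t$ of that epoch, are
$$R_e(a)=\{v\in V_{t_{e-1}}:A_e(v)=a\},\qquad P_t(a)=\{v\in V_t:A_e(v)=a\}.$$
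*Committee $a$* consists of the members of $R_e(a)$ that are still present. The sets $P_t(a)$ partition $V_t$.

The addresses of related peers are dependent. The next lemma controls this dependence.

**Lemma 4.** *Consider a fixed rooted forest in which every vertex has at most $b/2$ children and carries an independent uniform digit. Let $S$ be a fixed set of vertices, each with at least $h-1$ proper ancestors. The* segment *of $z\in S$ consists of $z$ and its $h-1$ nearest ancestors. Fix an address $a$, and say that $z$* matches *if its segment, read downwards, spells $a$. Let $X$ be the number of matching vertices of $S$, and let $\mu=|S|/N$. Then*
$$\Pr[X\ge2(\mu+2kh)]\le2^{-k},\qquad \Pr[X=0]\le \exp(-\mu/(2h)).$$

*Proof.* For the first bound, condition on the event that some given vertices $z_1,\dots,z_i$ match, where $i<k$. This fixes the digits on the union $F$ of their segments, and $|F|\le kh$. All other digits remain independent and uniform.

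A vertex whose segment avoids $F$ matches with probability $1/N$. For any other $z\in S$, let $f$ be the lowest vertex of $F$ in its segment, and let $j$ be the distance from $f$ to $z$. The last $j$ digits of the segment are free, so $z$ matches with probability at most $b^{-j}$. Each $f$ has at most $(b/2)^j$ descendants at distance $j$. The conditional expectation of $X$ is therefore at most
$$\mu+|F|\sum_{j\ge0}2^{-j}\le\mu+2kh,$$
and Lemma 14 in Appendix A gives the first bound.

For the second bound, choose $S'\subseteq S$ with $|S'|\ge|S|/h$ such that all depths in $S'$ are congruent modulo $h$. If two segments of vertices of $S'$ intersect, they cover the same range of depths, and so they have the same top vertex. Group $S'$ by the top vertex of the segment. Different groups depend on disjoint sets of digits.

Let $Y$ count the matches in one group, and condition on a match at a vertex $z$ of that group. A vertex of the group whose lowest common ancestor with $z$ is $j$ levels up then matches with probability $b^{-j}$. There are at most $(b/2)^j$ such vertices. Hence $\mathbb E[Y^2]\le2\,\mathbb E[Y]$, and the Cauchy–Schwarz inequality gives $\Pr[Y>0]\ge\mathbb E[Y]/2$. Multiplying over the groups,
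$$\Pr[X=0]\le\exp(-|S'|/(2N))\le \exp(-\mu/(2h)).\qquad∎$$

**Lemma 5.** *Except with negligible probability, the following hold for every epoch $e$ and address $a$.*

1. *$|R_e(a)|\le M$, and $|P_t(a)|\le2^9M$ in every round $t$ of the epoch.*
2. *Some member of $R_e(a)$ is still present in round $t_{e+1}$.*

*Proof.* We build a forest and maps $\nu_e$ from peers to its vertices, following the three address rules. Each initial peer $v$ gets its own path of $h$ vertices, whose lowest vertex is $\nu_0(v)$. A peer that arrives after round $t_{e-1}$ inherits $\nu_e$ from its host. For $v\in V_{t_e}$, let $\nu_{e+1}(v)$ be a new child of $\nu_e(v)$ if $v$ is active in epoch $e$, and let $\nu_{e+1}(v)=\nu_e(v)$ otherwise.

Label the initial paths with the initial addresses, and each new child with the digit of the corresponding move. The segment of $\nu_e(v)$ then spells $A_e(v)$. The forest and the maps depend only on the adversary, and the labels are independent and uniform.

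We show by induction that $\nu_e$ is injective on $V_{t_{e-1}}$, and bound the degrees along the way. Let $u\in V_{t_{e-1}}$ and $z=\nu_e(u)$. The peers of $V_{t_e}$ that $\nu_e$ maps to $z$ are $u$, if still present, and peers that descend from $u$ through the arrivals of five rounds. The hosts of a round are distinct, so this family at most doubles per round and has at most $32$ members. There are two cases.

- If $u$ was not a host in these five rounds, the family is contained in $\{u\}$ and has no active member. Then $z$ gets no child in this epoch.
- Otherwise, every member of the family is active and gets its own child of $z$. Then $z$ is not a value of any later map, so it never gets another child.

Thus $\nu_{e+1}$ is injective on $V_{t_e}$, and every vertex has at most $32\le b/2$ children.

Apply the first bound of Lemma 4 to $S=\nu_e(V_{t_{e-1}})$. It gives $|R_e(a)|\le M$, except with probability $2^{-k}$. A round $t$ of epoch $e$ satisfies $t-t_{e-1}\le9$, so the doubling argument gives $|P_t(a)|\le2^9|R_e(a)|$.

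Apply the second bound to $S=\nu_e(V_{t_{e-1}}\cap V_{t_{e+1}})$, which has at least $\delta n$ elements by (1). Item 2 fails with probability at most $\exp(-\delta n/(2hN))\le\exp(-\delta\log^2n/2)$. A union bound over $e$ and $a$ completes the proof. ∎

### 2.2 Emulating a reliable network

The *virtual network* has one processor for each address. Processors never fail, and they operate in synchronous *steps*. Each has a permanent link to itself and to its de Bruijn neighbors. In a step, a processor reads its input, computes deterministically, and may do any of the following:

- send messages over its links;
- *introduce* two of its neighbors, which creates a labeled link between them;
- drop a link that is not permanent;
- send an *output* to a peer whose ID it holds.

These actions take effect at the end of the step. Their total number is the *cost* of the step.

The input of processor $a$ in step $e+1$ is its *log* of epoch $e$. For each round $t$ of that epoch, the log contains $P_t(a)$ and the queries that the members of $P_t(a)$ issued in round $t-1$. Initially each processor knows $n$, its address, and a common random seed of $\mathrm{polylog}(n)$ bits.

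An execution is *light* if in every step each processor has $\mathrm{polylog}(n)$ links and stores, sends and receives $\mathrm{polylog}(n)$ bits, and each peer is sent $\mathrm{polylog}(n)$ outputs.

**Theorem 6.** *Assume that the setup succeeds and the conclusions of Lemma 5 hold. Then the peers can carry out any light execution, performing step $e$ in epoch $e$, with $\mathrm{polylog}(n)$ bits of memory and of communication per peer and round. For $e\ge1$, the work in epoch $e$ is at most*
$$\mathrm{polylog}(n)\cdot\big(C(t_{e-2},t_{e+1}-1)+q(t_{e-2},t_{e+1}-1)+\text{cost of step }e\big).$$
*For the work up to a round $t$ of that epoch, $t_{e+1}-1$ may be replaced by $t$.*

The protocol uses two kinds of records. The *card* of a peer $v$ for epoch $e$ is the pair $(A_e(v),R_e(A_e(v)))$. The *dossier* of address $a$ for epoch $e$ contains the state, input and links of processor $a$ before step $e$, together with the roster $R_e(c)$ of every neighbor $c$.

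When committee $a$ *tells* $c$ something in epoch $e$, every present member of $R_e(a)$ sends it to every member of $R_e(c)$. Duplicates are ignored.

> **Algorithm 1: Epoch $e$ of the overlay.**
>
> *In every round $t$ of the epoch:*
>
> - Each peer of $V_{t-1}\cap V_t$ sends a *heartbeat* to all members of the roster on its card. The heartbeat contains its ID and its query of round $t-1$, if any.
> - Each host sends to the same roster a *report* naming itself and its newcomer. It gives the newcomer its card, the newcomer's membership vector, $n$ and $t$. The attachment edge is then closed.
>
> *In addition:*
>
> - **Round $t_e$.** Each active peer adds a fresh digit to its heartbeat. For a newcomer of this round, the host draws the digit and adds it to the report.
> - **Round $t_e+1$.** Committee $a$ tells each $a\circ i$ the list of active peers of $P_{t_e}(a)$ whose digit is $i$.
> - **Round $t_e+2$.** Committee $a$ tells all its neighbors the roster $R_{e+1}(a)$.
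> - **Round $t_e+3$.** Committee $a$ performs step $e$ of processor $a$. To introduce $c$ and $c'$, it tells each of them the other's roster for epoch $e+1$. It also sends every peer of $P_{t_e+2}(a)$ its card for epoch $e+1$.
> - **Round $t_e+4$.** Committee $a$ sends the card for epoch $e+1$ to each peer of $P_{t_e+3}(a)$ that arrived in round $t_e+3$. Each host of the current round passes its own card for epoch $e+1$ to its newcomer.
> - **Round $t_e+5=t_{e+1}$.** The present members of $R_e(a)$ send the dossier for epoch $e+1$ to $R_{e+1}(a)\setminus R_e(a)$.

Two rules remove the messages that carry no news.

**Silence.** An empty list, an unchanged roster or an unchanged card is not sent by a committee. The receiver reads the missing message accordingly.

**Standing heartbeats.** A heartbeat from $v$ to $y$ also invites $y$ to open an edge. Once the edge is formed, $v$ sends $y$ a heartbeat only if it has a query or a digit to deliver. In the first round in which $y$ is no longer on the roster of its current card, $v$ sends $y$ a cancellation, and the edge is closed if it has no other use. At the end of a round, $y$ counts $v$ as having sent a heartbeat if the edge still exists and no cancellation has arrived. A departure destroys the edge at the start of the round, so $y$ obtains exactly the set of heartbeats prescribed by Algorithm 1.

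*Proof of Theorem 6.* We prove two statements by induction on $e$.

- **(I1)** At the start of round $t_e$, every peer of $V_{t_e-1}\cap V_{t_e}$ knows its card for epoch $e$.
- **(I2)** At the end of round $t_e$, every present member of $R_e(a)$ knows the dossier of $a$ for epoch $e$.

The setup provides both for $e=0$. Assume that they hold for $e$.

Members of $R_e(a)$ were present in round $t_{e-1}$. Those still present have therefore received everything sent to the committee in this epoch, and they all act identically. By Lemma 5, one of them remains through round $t_{e+1}$. So every message that the committee should send is sent, and its silence is never misread.

By (I1) and the Inherit rule, the hosts give correct cards to their newcomers throughout the epoch. Hence, at the end of each round $t$, the heartbeats and reports show committee $a$ exactly the set $P_t(a)$ and its queries. The committee thus knows its log. It also knows $A_{e+1}(v)$ for every $v\in P_t(a)$. For $t=t_e$ this follows from the digits, and for later arrivals it follows from the hosts named in the reports.

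The roster $R_{e+1}(a)$ consists of the inactive peers of $P_{t_e}(a)$ and the peers on the lists sent to $a$. Committee $a$ therefore knows it after round $t_e+1$. After round $t_e+2$ it knows the next roster of every neighbor. This suffices for the introductions. It also suffices for the cards, because the next address of a peer of $P_t(a)$ is $a$ or some $a\circ i$.

After round $t_e+3$, the committee knows the new state and links of its processor, and the next rosters of all its neighbors, old and new. After round $t_e+4$ it has the complete log. The message of round $t_{e+1}$ then establishes (I2) for $e+1$. Members of $R_e(a)\cap R_{e+1}(a)$ already have this information.

For (I1), consider a peer of $V_{t_{e+1}-1}\cap V_{t_{e+1}}$.

- If it arrived by round $t_e+2$, it learns its next card in round $t_e+3$.
- If it arrived in round $t_e+3$, it learns the card in round $t_e+4$.
- If it arrived in round $t_e+4$, then by (J1) its host arrived by round $t_e+2$. The host already has the card and passes it on.

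The last case is the only use of (J1). Under (J2), the host may have arrived in round $t_e+3$. It then learns its card in the first exchange of round $t_e+4$. The newcomer asks for the card in that same exchange, and the host replies within the round. This completes the induction.

The bounds on memory and communication follow from Lemma 5 and lightness. A peer serves at most two committees at a time. Each committee deals with polylogarithmically many rosters and peers, and a dossier has polylogarithmic size.

It remains to bound the work. Call $a$ *disturbed* in epoch $e$ if $P_{t_e}(a)$ contains an active peer or $R_{e+1}(a)\ne R_e(a)$. In that case, either a member of $R_e(a)$ left during $(t_{e-1},t_e]$, or $a$ is the old or the new address of an active peer. An arrival makes at most two peers active. So at most $4\,C(t_{e-1}+1,t_e)$ addresses are disturbed.

An undisturbed committee sends no lists, rosters, cards or dossiers. A disturbed one sends polylogarithmically many and changes polylogarithmically many cards. Each arrival, query and action of a processor also causes polylogarithmic work.

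The only remaining messages are cancellations, acceptances, and heartbeats that carry neither a query nor a digit. Such a message passes between a peer $v$ and a roster member $y$ in only two situations. In the first, $v$ arrived or changed its card within the last three rounds, and we charge the message to that event. In the second, $y\in R_e(A_e(v))$ has left, necessarily after round $t_{e-1}$, and we charge the message to that departure. Each event is charged $O(M)$ times. Every event charged in a round $t$ of epoch $e$ goes back to churn or a query in $[t_{e-2},t]$, which gives the stated bound. ∎

### 2.3 Batched access

From now on we program the virtual network. The common seed specifies a $2k$-wise independent hash function $g$ from *names*, which are strings of polylogarithmic length, to addresses (see Appendix A). The record with name $\xi$ is stored at its *home* $g(\xi)$.

In an *access*, each processor holds some requests. A request consists of a name and a value of polylogarithmic length. The values for each name are combined by an associative and commutative operation whose results also have polylogarithmic length. The home receives the combined value, updates the record, and returns one reply to all requesters. We implement this by hashing and combining, as in the emulation of shared memory [15].

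**Lemma 7.** *An access takes $2h$ steps and has cost at most $2h$ per request. Suppose that each processor requests at most $J=\mathrm{polylog}(n)$ names, and that these names do not depend on $g$. Then, except with negligible probability, each processor handles $\mathrm{polylog}(n)$ bits during the access.*

*Proof.* All requests follow the routes to their homes, one hop per step. A processor merges requests with the same name and remembers where they came from. The replies retrace these paths in $h$ further steps.

Fix a processor $z$ and a number $i\le h$. A request that is at $z$ after $i$ hops started at one of the $b^i$ processors whose last $h-i$ digits are the first $h-i$ digits of $z$. This leaves a fixed set of at most $b^iJ$ possible names. Such a name reaches $z$ only if its hash value begins with the last $i$ digits of $z$, which has probability $b^{-i}$.

By Lemma 14, at most $2(J+k)$ names reach $z$, except with probability $2^{-k}$. Each of them arrives over at most $b$ links. A union bound over $z$ and $i$ finishes the proof. ∎

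### 2.4 Updating the index

Let $\Lambda(x)$ be the set of maintained lists to which key $x$ belongs when it is present. This set is determined by $m(x)$ and has at most $k+1$ elements. Skip lists and skip graphs differ only in $\Lambda$, so we treat them together.

A *cell* is a pair $(\lambda,p)$ of a list and a bit string of length at most $w$. It represents the set
$$S_t(\lambda,p)=\{x\in V_t:\ \lambda\in\Lambda(x),\ p\text{ is a prefix of }x\}.$$
Its *summary* at time $t$ consists of the size, minimum and maximum of this set. The empty set has minimum $+\infty$ and maximum $-\infty$, and a cell without a record is read as empty. For $1\le i\le w$, let $x^{(i)}$ be the string formed by the first $i-1$ bits of $x$ followed by the complement of its $i$th bit.

Put $H=12h$ and $\tau_j=t_{jH}-1$. For $j\ge1$, *window $j$* consists of the rounds in $(\tau_{j-1},\tau_j]$. *Cycle $j$* consists of the steps $jH,\dots,(j+1)H-1$. When it begins, the processors have the logs of window $j$. Write $T_j=\{\tau_{j-1},\dots,\tau_j\}$.

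For each round $t$ of the window, processor $a$ forms the *changes*
$$(x,t,+1)\ \text{ for }x\in P_t(a)\setminus P_{t-1}(a),\qquad (x,t,-1)\ \text{ for }x\in P_{t-1}(a)\setminus P_t(a).$$
Summed over all processors, the signs for a pair $(x,t)$ equal $\mathbf 1[x\in V_t]-\mathbf 1[x\in V_{t-1}]$. In particular, the two changes caused by a move cancel. A key that occurs in a change is called *changed*. For the first cycle we regard $V_{\tau_0}$ and all $P_{\tau_0}(a)$ as empty, so that this cycle inserts the initial keys.

The *index invariant* says that, when cycle $j$ begins, the homes store the summaries at time $\tau_{j-1}$ of all nonempty cells.

> **Algorithm 2: Cycle $j$.**
>
> 1. **Count.** For each of its changes $(x,t,\pm1)$, a processor sends the vector with $\pm1$ in position $t$ to every cell $(\lambda,p)$ with $\lambda\in\Lambda(x)$ and $p$ a prefix of $x$. Vectors are added. A cell that receives a request is *touched*, even if the sum is zero. It computes $|S_t(\lambda,p)|$ for all $t\in T_j$.
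> 2. **Read.** For each of its changed keys $x$ and each $\lambda\in\Lambda(x)$, the processor reads the sizes of $(\lambda,x)$. It also asks each cell $(\lambda,x^{(i)})$ whether it is touched and, if not, for its minimum and maximum.
> 3. **Write.** For each such $x$ and $\lambda$, each prefix $p$ of $x$ and each $t\in T_j$, the processor forms a set of *candidates*. It contains $x$ if $x\in V_t$, and the minimum and maximum of every nonempty untouched cell $(\lambda,x^{(i)})$ with $i>|p|$. The processor sends the least and the greatest candidate to $(\lambda,p)$. These values are combined by minimum and maximum, separately for each $t$.
> 4. **Search.** Answer the queries and locate the changed keys (Section 2.5).
> 5. **Relink.** Update the towers and their links (Section 2.6).

**Lemma 8.** *For every choice of $g$, after the Write phase the summary of every cell at every time $t\in T_j$ is available at its home.*

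*Proof.* Every key that enters or leaves the network during the window is changed. So the set represented by an untouched cell is constant on $T_j$, and its stored summary remains valid. The sizes of a touched cell are correct because they are partial sums of the signs, added to the stored size.

Let $(\lambda,p)$ be touched and let $t\in T_j$. Every candidate for this cell and this time belongs to $S_t(\lambda,p)$. This settles the case of an empty set. Otherwise it suffices to show that $y=\min S_t(\lambda,p)$ is a candidate at some processor. The argument for the maximum is symmetric.

If $(\lambda,y)$ is touched, then $y$ is a changed key, and it is its own candidate. Otherwise let $p'$ be the shortest prefix of $y$ for which $(\lambda,p')$ is untouched. Prefixes of touched cells are touched, so $i=|p'|>|p|$.

The cell of the first $i-1$ bits of $y$ was touched by some changed key $x$ with $\lambda\in\Lambda(x)$. This key does not begin with $p'$. Hence $p'=x^{(i)}$, and $p$ is a prefix of $x$. Finally, $y\in S_t(\lambda,p')\subseteq S_t(\lambda,p)$, so $y$ is the minimum of the untouched cell $(\lambda,x^{(i)})$. It is therefore a candidate at a processor that holds a change of $x$. ∎

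At the end of the cycle, each cell keeps only its summary at time $\tau_j$, and empty cells are erased. This restores the index invariant.

### 2.5 Search

Let $x\in\{0,1\}^w$ be any value. The keys of list $\lambda$ that are smaller than $x$ at time $t$ are partitioned by the sets $S_t(\lambda,x^{(i)})$ with $x_i=1$. The larger keys are partitioned by the sets with $x_i=0$. The summaries of these $w$ cells and of $(\lambda,x)$ therefore determine the membership, predecessor, successor and rank of $x$ in the list.

The Search phase is a single access in which each processor reads these summaries for two purposes.

- For each query in its logs of the window, it uses the level-$0$ list and the round $r$ in which the query was issued. It then outputs the answer to the source.
- For each of its changed keys $x$ and each $\lambda\in\Lambda(x)$, it finds the strict predecessor $x^-$ and strict successor $x^+$ of $x$ in list $\lambda$ at time $\tau_j$. The values $\mp\infty$ stand for the ends of the list.

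**Lemma 9.** *Every query is answered exactly in time $10H$.*

*Proof.* Suppose that the source of a query issued in round $r$ is still present in round $r+1$. The query is then logged in round $r+1$, which lies in some window $j$. Thus $r\in T_j$, and by Lemma 8 the answer is correct for $V_r$. It is sent during cycle $j$, which ends by round $\tau_{j+1}=\tau_{j-1}+10H\le r+10H$. ∎

### 2.6 Relink

The tower of $x$ is a record with a name of its own, and we write $g(x)$ for its home. Any two consecutive keys $y,z$ of a list $\lambda$ have a link labeled $(\lambda,y,z)$ between $g(y)$ and $g(z)$. A pointer can therefore be followed in one step. The Relink phase has three parts.

**New pointers.** Consider a changed key $x$ and a list $\lambda\in\Lambda(x)$. If $x\in V_{\tau_j}$, the processor *announces* the pairs $(x^-,x)$ and $(x,x^+)$. Otherwise it announces $(x^-,x^+)$ and asks for the tower of $x$ to be erased. Announcing $(y,z)$ means informing the tower of $y$ that its successor in list $\lambda$ is $z$, and the tower of $z$ that its predecessor is $y$. Nothing is sent to $\pm\infty$. All this is one access, in which sets of instructions are combined by union.

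**New links.** For each announced pair of keys $(y,z)$ that has no link yet, let $c_0=g(y),c_1,\dots,c_h=g(z)$ be the route between the two homes. For $i=0,\dots,h-1$ in turn, $c_i$ introduces $c_0$ to $c_{i+1}$ under the label $(\lambda,y,z)$. If $i>0$, it also drops its own link with that label. After $h$ steps, the link joins $g(y)$ and $g(z)$.

**Switch.** The old pointers and links stay in use until the last step of the cycle. In that step, all homes adopt the new pointers, erase the marked towers and drop the obsolete links. They also output each modified tower to its owner. Owners that are still present open edges to their new list neighbors and close the outdated ones. Adjacent keys whose owners are both present are thus also joined by a direct edge.

**Lemma 10.** *For every choice of $g$, after cycle $j$ the towers and links represent exactly the maintained lists of $V_{\tau_j}$.*

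*Proof.* We use induction on $j$. By Lemma 8, every announced pair is consecutive in its list at time $\tau_j$. So the instructions never conflict, and a tower receives $O(k)$ distinct ones.

Conversely, let $(y,z)$ be consecutive in list $\lambda$ at time $\tau_j$ but not at time $\tau_{j-1}$. If one of them is a key outside $V_{\tau_{j-1}}$, that key is changed and the pair is announced for it. Otherwise some key $x$ of the old list lay between them. Then $x\notin V_{\tau_j}$, so $x$ is changed, and $(x^-,x^+)=(y,z)$ is announced.

Finally, every key of $V_{\tau_{j-1}}\setminus V_{\tau_j}$ is changed, so its tower is erased. ∎

**Lemma 11.** *A cycle fits into $H$ steps. The cost of cycle $j\ge2$ is at most*
$$\mathrm{polylog}(n)\cdot\big(C(\tau_{j-1}-10,\tau_j)+q(\tau_{j-1},\tau_j)\big).$$
*Except with negligible probability, the execution is light.*

*Proof.* A cycle consists of five accesses, $h$ steps for the links and one step for the switch. This is $11h+1\le H$ steps.

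Each change and each query gives rise to polylogarithmically many requests, introductions, drops and outputs, and nothing else is sent. A change comes from an arrival, a departure, or a peer whose address differs between two consecutive epochs. Such a peer arrived or was a host in the preceding ten rounds. This proves the cost bound.

For lightness, fix the initial addresses, the digits and the membership vectors, and assume the conclusions of Lemma 5. All logs are now fixed, while $g$ is still random. Each processor has $O(HM)$ changes and queries per window. The names it requests are determined by its logs and by the replies it receives. By Lemma 8, those replies do not depend on $g$. Hence Lemma 7 applies to every access.

The cells and towers that exist during cycle $j$ belong to keys of $\bigcup_{t\in T_j}V_t$. They form a fixed set of $n\cdot\mathrm{polylog}(n)$ names. Since $n/N$ is polylogarithmic, Lemma 14 shows that each processor is the home of polylogarithmically many of them. A tower accounts for $O(k)$ links at its home, including those under construction.

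It remains to count the moving ends of the links under construction. The lists of one level are disjoint paths, so their consecutive pairs at time $\tau_j$ split into two matchings. This gives at most $2(k+1)$ matchings, each with at most $n$ pairs.

For a pair $(y,z)$, the processor $c_i$ is made of $h-i$ digits of $g(y)$ and $i$ digits of $g(z)$, so it is uniform. Within a matching these positions are $k$-wise independent, because $g$ is $2k$-wise independent. By Lemma 14, each matching places at most $2(n/N+k)$ moving ends at a given processor in a given step, except with negligible probability.

Finally, in one cycle a peer is sent $O(H)$ answers and at most one tower. A union bound over all steps and processors completes the proof. ∎

**Proof of the Main Theorem (Theorem 2).** Except with negligible probability, the conclusions of Lemmas 5 and 11 hold and the setup of Lemma 15 succeeds. By Theorem 6, the peers then execute Algorithm 2 faithfully, at five rounds per step and within the bounds of item 4.

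The setup and the first cycle end by round $t_0+10H+O(1)=O(\log n)$. This is inside the bootstrap phase when $\beta$ is large enough, so Lemma 10 gives item 1.

By the same lemma, the lists of $V_{\tau_j}$ are in place from the end of cycle $j$ until the end of cycle $j+1$. The update time is therefore $10H+O(1)=O(\log n/\log\log n)$, which is item 2. Item 3 is Lemma 9.

For item 5, sum the work bound of Theorem 6 over the epochs that meet $[t,t']$, cutting the last one at $t'$. Each round is counted a constant number of times in the terms $C$ and $q$. Every cycle that meets $[t,t']$ processes a window contained in $[t-10H,t']$, and its cost is bounded by Lemma 11. The direct edges between owners add $O(k)$ work per output. Hence Definition 1 holds with $\alpha=10H+O(1)$.

The argument used only that $\Lambda(x)$ is a set of prefixes of $m(x)$, so it covers skip graphs as well. ∎

### 2.7 Extending the approach to multiple keys and larger bandwidth

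**Corollary 12.** *Theorem 2 remains true if each peer holds a fixed set of $\mathrm{polylog}(n)$ values of $\mathrm{polylog}(n)$ bits, which its host sees on attachment, and the queries concern these values.*

*Proof.* Use the pairs (value, ID) as keys, in lexicographic order, and let them accompany the ID. A query about a value reduces to searches for that value paired with the least and the greatest possible ID. The key length and the numbers of keys, changes and requests grow by polylogarithmic factors. The number of accesses per cycle and the value of $h$ stay the same. ∎

**Corollary 13.** *Fix $\gamma>0$. If each peer may store $n^\gamma$ bits and communicate $n^\gamma$ bits per round, then items 1–3 of Theorem 2 hold with constant update and query times.*

*Proof.* The proofs apply to any power of two $b$ with $64\le b\le\sqrt n$. Every polylogarithmic bound becomes $(b\log n)^{O(1)}$, with an absolute constant in the exponent, and $h\le\log n/\log b$. Take $b=\Theta(n^{\gamma'})$ for a sufficiently small constant $\gamma'>0$. ∎

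## 3 Implications and Limits of the Maintenance Framework

### 3.1 Churn rate and maintenance time

The framework of [1, Section 3.2] classifies data structures by the length $T$ of their maintenance cycle and assigns them the churn rate $O(n/T)$. Theorem 6 places no condition on $T$. Any structure that can be maintained by a light execution of the virtual network tolerates $\rho n$ replacements per round.

It is conjectured there that $\log n$ is a lower bound on the maintenance cycle of skip lists and skip graphs, because a faster cycle appears to require faster sorting. Algorithm 2 is a resource competitive cycle of $O(\log n/\log\log n)$ rounds for both structures, so the conjecture fails in the model as stated. Together with Theorem 3(b), this determines the insertion time of protocols that forge no IDs. It is $\Theta(\log n/\log\log n)$ for every churn rate between $n/\mathrm{polylog}(n)$ and $\rho n$.

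### 3.2 Lower bounds

Both proofs follow the spread of a difference between two executions, in the manner of classical lower bounds for parallel machines [19]. Let $\Delta=\mathrm{polylog}(n)$ bound the number of messages that a peer sends in a round and the number of IDs that it receives. Under (J2), count each round as two, which affects only constants.

*Proof of Theorem 3(a).* Consider two executions whose only churn is one replacement in round $r$. The departing peer and the host are the same in both. The newcomer has ID $x$ in the first execution and a different ID $x'$ in the second. In round $r+U$, each of the other $n-1$ peers asks whether $x$ is present.

Identify the two newcomers and give both executions the same random bits. Each succeeds with probability at least $2/3$, so some choice of the bits makes both succeed. Fix that choice.

Let $D_i$ be the set of peers whose states have differed between the executions by the start of round $r+i$. The set $D_0$ consists of the newcomer and its host. Another peer can enter $D_{i+1}$ only if a member of $D_i$ writes to it in one of the two executions. Hence $|D_{i+1}|\le(2\Delta+1)|D_i|$.

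All $n-1$ sources have different answers in the two executions by the end of round $r+U+Q$. Therefore $2(2\Delta+1)^{U+Q+1}\ge n-1$, which gives the bound. ∎

*Proof of Theorem 3(b).* We may assume $U\le\log n$. Choose a permitted churn rate $s\le n/10$ such that $T=\lceil n/s\rceil$ is polylogarithmic.

Define an execution $E$ in which all IDs are even. In each of the $T$ rounds after the bootstrap, the $s$ oldest peers leave, and the newcomers attach to the $s$ oldest remaining peers. This respects (J1). Let $r$ be the last of these rounds, after which there is no churn, and let $z$ be one of its newcomers.

Every peer of $V_r$ arrived during these $T$ rounds. Up to the end of round $r+U$, it therefore obtains at most $K=O(\Delta(T+U))=\mathrm{polylog}(n)$ IDs.

For $y\in V_r\setminus\{z\}$, let $E_y$ be the execution in which $z$ has the ID $y+1$ instead. Its predecessor is then $y$. Give all executions the same random bits, and identify this newcomer with $z$.

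Let $Z_0$ consist of $z$ and its host. Obtain $Z_{i+1}$ from $Z_i$ by adding all IDs that the peers of $Z_i\cap V_r$ hold in $E$ at any time up to the end of round $r+U$. These sets do not depend on $y$, and $|Z_i|\le2(K+1)^i$.

We claim that, for $0\le i\le U+1$, the following hold at the start of round $r+i$.

1. Every peer outside $Z_i$ has the same state in $E$ and $E_y$.
2. In $E_y$, the peers of $Z_i$ hold only IDs from $Z_{i+1}$.

Both are clear for $i=0$. Assume them for some $i\le U$. In both executions, the peers of $Z_i$ write only to $Z_{i+1}$, and all other peers send identical messages. This gives the first statement for $i+1$.

Now consider an ID that a peer of $Z_{i+1}$ holds in $E_y$ after this round. If a peer of $Z_i$ held it before the round, it lies in $Z_{i+1}$. Otherwise it comes from a state or a message that is the same in $E$. The same peer then holds it in $E$, so it lies in $Z_{i+2}$. This proves the claim.

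The ID $y+1$ does not occur in $E$. A peer that holds it in $E_y$ by the end of round $r+U$ must therefore belong to $Z_{U+1}$. If that peer also holds $y$, then $y\in Z_{U+2}$. Averaging over $y$ and the random bits gives
$$\frac12\le\frac{2(K+1)^{U+2}}{n-1},$$
and so $U=\Omega(\log n/\log\log n)$. ∎

## 4 Related Works

The closest work is [1], from which we take the problem, the model and dynamic resource competitiveness. We also follow it in processing updates in cycles, in preparing the next version of the list while the old one stays in use, and in letting committees stand in for departed peers. Its cycle sorts the new keys with a sorting network and merges two skip lists. Its work analysis covers the phases of that cycle, while the overlay underneath reassigns peers periodically whether or not there is churn.

Committees that act as the vertices of a fixed topology appear in the work of Fiat and Saia [11] and of Kuhn, Schmid and Wattenhofer [12]. Spartan [2] uses them to simulate static networks under $\varepsilon n$ replacements per $\Theta(\log\log n)$ rounds. Drees, Gmyr and Scheideler [4] work on a similar time scale, with departures announced in advance. Götte, Ravindran Vijayalakshmi and Scheideler [3] arrange groups of peers in a de Bruijn topology, with handovers between successive overlays, under $\alpha n$ replacements per $O(\log n)$ rounds. These last three protocols withstand adversaries that see the network with a delay, which ours is not designed to do.

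Against oblivious adversaries, storage and search [7] and the maintenance of expanders [5, 8] are known for churn $n/\mathrm{polylog}(n)$ per round. Agreement is possible under linear churn when an expander topology is supplied in every round [6]. Relocating existing peers upon an arrival is also the idea of the cuckoo rule of Awerbuch and Scheideler [13], which uses random positions in the whole address space. We are not aware of an earlier use of the one-step rule of Section 2.1.

Several of our other tools are classical. Koorde [14] routes in $O(\log n/\log\log n)$ hops on de Bruijn graphs of logarithmic degree. Hashing with combining is used by Ranade [15], and for aggregation in node-capacitated networks in [22]. Storing all prefixes of the keys in a hash table is the idea of Willard's x-fast trie [16]. It has been used on top of distributed hash tables [17] and together with concurrent skip lists [18].

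## 5 Concluding remarks and discussion

Against an oblivious adversary, skip lists and skip graphs can be maintained under linear churn with exact queries and $O(\log n/\log\log n)$-round operations. The work vanishes when there is neither churn nor a query.

Three questions remain. The constant $1/10$ comes from our five-round epochs, and we do not know the largest tolerable fraction. Our index reads the bits of the keys, so we have not settled the maintenance time of protocols that may only compare them. Finally, Lemma 5 relies on the family tree being independent of the digits. It would be interesting to maintain an ordered structure under linear churn against an adversary that learns the addresses after a short delay.

## References

[1] J. Augustine, A. Cruciani, I. A. Gillani. Highly dynamic and fully distributed data structures. arXiv:2409.10235. Brief announcement in DISC 2025.

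[2] J. Augustine, S. Sivasubramaniam. Spartan: Sparse robust addressable networks. J. Parallel Distrib. Comput., 2021. arXiv:1907.12028.

[3] T. Götte, V. Ravindran Vijayalakshmi, C. Scheideler. Always be two steps ahead of your enemy. IPDPS 2019. arXiv:1810.07077.

[4] M. Drees, R. Gmyr, C. Scheideler. Churn- and DoS-resistant overlay networks based on network reconfiguration. SPAA 2016.

[5] J. Augustine, G. Pandurangan, P. Robinson, S. Roche, E. Upfal. Enabling robust and efficient distributed computation in dynamic peer-to-peer networks. FOCS 2015.

[6] J. Augustine, G. Pandurangan, P. Robinson, E. Upfal. Towards robust and efficient computation in dynamic peer-to-peer networks. SODA 2012.

[7] J. Augustine, A. R. Molla, E. Morsy, G. Pandurangan, P. Robinson, E. Upfal. Storage and search in dynamic peer-to-peer networks. SPAA 2013.

[8] A. Cruciani. Maintaining a bounded degree expander in dynamic peer-to-peer networks. arXiv:2506.17757.

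[9] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. Commun. ACM, 1990.

[10] J. Aspnes, G. Shah. Skip graphs. ACM Trans. Algorithms, 2007.

[11] A. Fiat, J. Saia. Censorship resistant peer-to-peer content addressable networks. SODA 2002.

[12] F. Kuhn, S. Schmid, R. Wattenhofer. Towards worst-case churn resistant peer-to-peer systems. Distributed Computing, 2010.

[13] B. Awerbuch, C. Scheideler. Towards a scalable and robust DHT. Theory Comput. Syst., 2009.

[14] M. F. Kaashoek, D. R. Karger. Koorde: a simple degree-optimal distributed hash table. IPTPS 2003.

[15] A. G. Ranade. How to emulate shared memory. J. Comput. Syst. Sci., 1991.

[16] D. E. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. Inf. Process. Lett., 1983.

[17] S. Ramabhadran, S. Ratnasamy, J. M. Hellerstein, S. Shenker. Brief announcement: Prefix hash tree. PODC 2004.

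[18] R. Oshman, N. Shavit. The SkipTrie: low-depth concurrent search without rebalancing. PODC 2013.

[19] S. Cook, C. Dwork, R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. SIAM J. Comput., 1986.

[20] S. Janson, K. Oleszkiewicz, A. Ruciński. Upper tails for subgraph counts in random graphs. Israel J. Math., 2004.

[21] J. C. Wyllie. The complexity of parallel computations. PhD thesis, Cornell University, 1979.

[22] J. Augustine, M. Ghaffari, R. Gmyr, K. Hinnenthal, F. Kuhn, J. Li, C. Scheideler. Distributed computation in node-capacitated networks. SPAA 2019.

## Appendix A: Useful Mathematical Tools

The following moment argument is standard; see, for example, [20].

**Lemma 14.** *Let $X=\sum_zI_z$ be a finite sum of indicator variables, and let $\theta>0$. Suppose that*
$$\mathbb E[X\mid I_{z_1}=\dots=I_{z_i}=1]\le\theta$$
*whenever $0\le i<k$ and the condition has positive probability. Then $\Pr[X\ge2\theta]\le2^{-k}$. If the indicators are $k$-wise independent and $\mathbb E[X]\le\mu$, one may take $\theta=\mu+k$.*

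*Proof.* For $i<k$ we have
$$\mathbb E[X^{i+1}]=\sum_{z_1,\dots,z_i}\mathbb E[I_{z_1}\cdots I_{z_i}X]\le\theta\,\mathbb E[X^i].$$
So $\mathbb E[X^k]\le\theta^k$, and Markov's inequality gives the bound. Under $k$-wise independence, the condition fixes fewer than $k$ indicators and leaves the expectation of every other one unchanged. ∎

To construct $g$, encode the names injectively as elements of a field of order $2^\ell$, where $\log N\le\ell=\mathrm{polylog}(n)$. Evaluate a uniformly random polynomial of degree less than $2k$, and keep the first $\log N$ bits of the result. Since $N$ is a power of two, the values are uniform addresses and are $2k$-wise independent. The seed has $2k\ell$ bits.

## Appendix B: Setting up the committees

**Lemma 15.** *Starting from a path and without churn, $O(\log n)$ rounds suffice to give every peer its card and its committee's dossier for epoch $0$. Except with negligible probability, each peer handles $\mathrm{polylog}(n)$ bits per round.*

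*Proof.* The peers first run pointer doubling [21]. In iteration $i$, each peer introduces to one another its two peers at distance $2^{i-1}$ along the path. It also passes on its distance to either end, and that end's ID, once it knows them. After $O(\log n)$ rounds, each peer knows $n$, its *position* counted from the end with the smaller ID, and the peers whose positions differ from its own by a power of two. The peer at position $0$ draws the seed and broadcasts it over these connections in $O(\log n)$ rounds.

Identify the addresses with $0,\dots,N-1$, and call the peer at position $a$ the *clerk* of address $a$. Each peer $v$ draws $A_0(v)$ and $m(v)$. It sends them, with its ID, to the clerks of $A_0(v)$ and of all de Bruijn neighbors of $A_0(v)$. These are at most $2b+1$ packets.

A packet first clears the bits of its position beyond the lowest $\log N$, handling one bit position per round. It then corrects the remaining bits in a fixed order, again one per round. Every hop changes the position by a power of two and stays in $\{0,\dots,n-1\}$.

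In the first stage, the packets at a position come from at most $\lceil n/N\rceil$ peers. In the second stage, after $i$ bits have been corrected, the packets at a given position come from a fixed set of at most $2^i\lceil n/N\rceil$ peers. Their destinations lie in a fixed set of $N2^{-i}$ addresses.

At most $(2b+1)N2^{-i}$ addresses belong to that set or are adjacent to it. So each of these peers has a packet at the given position with probability at most $(2b+1)2^{-i}$, independently of the others. By Lemma 14 and a union bound, all loads are polylogarithmic, except with negligible probability.

The clerk of $a$ now knows $R_0(a)$ and the rosters of all neighbors of $a$. Each has size at most $M$ by Lemma 5. In one more round, it sends the card and the initial dossier to the members of $R_0(a)$. ∎
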